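# Structured Prediction by Parts without Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor shared across the patches of an image, or the windows of a sequence, is trained on many more parts than examples. Theory has mostly explained the resulting gain by assuming that the parts are weakly dependent. We characterize when the gain occurs for every input distribution, with arbitrary dependence among the labels. The answer is a rate-distortion function of a single unlabeled input. Suppose that $k$ nats are needed to describe a set of mass $1/n$ containing a fixed fraction of the input's parts. Then $n$ examples suffice to train every class of log-cardinality well below $nk/\log n$, whereas empirical risk minimization fails on some class of log-cardinality of order $nk$. The same argument gives minimax optimal rates $\sqrt{d/(n\ell)}+\sqrt{\mathsf b/n}$. Here $d$ is the complexity of the class, $\ell$ is the number of parts scanned in each example, and $\mathsf b$ depends on the inputs alone. These rates cover hidden Markov inputs without mixing and Gibbs fields at every temperature.

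## 1 Introduction

A segmentation model with millions of parameters can often be trained on a few dozen images. The usual explanation is that every patch acts as a training point. Yet patches of one image share a scene, and their labels share an annotator. Treating each image as one observation gives an error of order $\sqrt{d/n}$ for a class of complexity $d$, which is vacuous when $d\gg n$. The question is when, and how far, the number of parts $|P|$ can make up for a small number of examples $n$.

Ciliberto, Bach and Rudi [1] posed this question within the framework of [2]. For a kernel estimator they obtained the rate $(n|P|)^{-1/4}$ under two locality assumptions. Other bounds for structured prediction use factor graphs [3], or stability and weak dependence [4]. For general classes, dependent observations are handled through mixing [5], dependency graphs [6] or Dobrushin's condition [7], under which sharp rates were recently established [8]. These results can apply to a single example, but they need the labeled parts to be weakly dependent. Work on trajectories [9, 10, 11] avoids the loss caused by slow mixing, for the square loss or for well-specified likelihood models. For mean estimation from curves sampled at independent design points, Cai and Yuan [12] showed that correlation within curves adds only a parametric term. Each of these works concerns a particular model or gives a sufficient condition on the dependence.

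This work gives 1) a necessary and sufficient condition for generalization from parts, valid for every input distribution, and 2) optimal rates that need neither decay of correlations nor any assumption on the labels.

## 2 Learning and Memorization

Let $x_p\in U$ be the $p$-th part of an input $x$, and let $\pi(\cdot|x)$ be a probability distribution on the index set $P$, for instance the uniform one. Write
$$\nu_x=\sum_{p\in P}\pi(p|x)\,\delta_{x_p},\qquad \mu=\mathbb E\,\nu_x$$
for the distribution of parts within one input and in the population.

In [1], *between-locality* requires the label $y_p$ to depend on $x$ only through $x_p$, by a rule common to all $p$. *Within-locality* requires correlations between input parts to decay with distance. We replace both by one quantity.

**Definition 1 (Memorization Profile).** For $k,\delta\ge0$,
$$\mathsf m(k,\delta)=\max\big\{\mathbb E\,\nu_x(A)\ :\ I(A;x)\le k,\ \ \mathbb E\,\mu(A)\le\delta\big\},$$
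where $A\subseteq U$ ranges over random sets jointly distributed with $x$, and $I$ is mutual information in nats.

Thus $\mathsf m(k,\delta)$ is the fraction of an input's parts that a summary of $k$ nats can recognize, if it may accept only a fraction $\delta$ of the parts of other inputs. The profile is nondecreasing in both arguments. Replacing $A$ by the empty set with probability $1-1/a$ shows that
$$\mathsf m(ak,a\delta)\le a\,\mathsf m(k,\delta)\qquad(a\ge1).\tag{1}$$

**Contributions.** A model that can memorize each training input separately can overfit. The main result says that, for worst-case classes and labels, this is the only obstacle. A precise version is Thm. 2.

**Theorem 1 (Informal – Generalization & Memorization).** *Fix any input distribution and let $d\ge12n$. The excess risk $\mathsf R_n(d)$ of empirical risk minimization, in the worst case over labels and over classes of $e^d$ local predictors, satisfies*
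$$c\;\mathsf m\Big(\frac dn,\frac1n\Big)^{3/2}\ \le\ \mathsf R_n(d)\ \le\ 122\;\mathsf m\Big(\frac{d\log(n+2)}n,\frac1n\Big)^{1/2}.\tag{2}$$

Throughout, $c,C>0$ are universal constants. Both sides of (2) concern one unlabeled input. The argument $1/n$ means that stronger dependence becomes harmless as more examples are collected.

**Example 1 (Sequences).** Let $x$ come from a hidden Markov model with $J$ states, and let the parts be its windows of length $w$. For arbitrary labels, Thm. 5 gives an excess risk of at most
$$C\Big(\sqrt{\frac{wd}{n|P|}}+\sqrt{\frac Jn}\Big).$$
The chain may be reducible, periodic or nonstationary. For long sequences, the number of examples needed does not depend on $d$.

## 3 Problem Formulation

All sets are finite, to avoid questions of measurability. No constant depends on their sizes. We discard parts of $\mu$-mass zero. We observe $n$ independent pairs $(x_i,y_i)$ from a distribution with input marginal $\rho_X$. The law of $y=(y_p)_{p\in P}$ given $x$ is arbitrary.

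**Loss Made by Parts.** An output $z=(z_p)_{p\in P}$ incurs the loss $\sum_p\pi(p|x)L(z_p,y_p|x_p)$. As in [1, 2], the loss is *structure encoding* (SELF): for a Hilbert space $\mathcal H$,
$$L(\zeta,\eta|u)=\langle\psi(\zeta,u),\varphi(\eta)\rangle_{\mathcal H},\qquad\|\psi\|\le1,\quad\|\varphi\|\le1.\tag{3}$$
Other norm bounds rescale the results, and additive constants are irrelevant. The Hamming loss $1-\langle e_\zeta,e_\eta\rangle$ therefore qualifies for any number of labels. Dependence on position is allowed by including $p$ in $x_p$.

A *local predictor* $h$ outputs $z_p=h(x_p)$. Its expected and empirical risks are $\mathcal E(h)$ and $\widehat{\mathcal E}(h)$.

## 4 Algorithm

**Empirical Risk Minimization (ERM).** Given a class $\mathcal F$ of local predictors, let $\widehat h$ minimize $\widehat{\mathcal E}$ over $\mathcal F$. With $\rho_X$ fixed, define
$$\mathsf R_n(d)=\sup\Big[\mathbb E\,\mathcal E(\widehat h)-\min_{h\in\mathcal F}\mathcal E(h)\Big],\qquad\mathsf G_n(d)=\sup\ \mathbb E\max_{h\in\mathcal F}\big[\mathcal E(h)-\widehat{\mathcal E}(h)\big].$$
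The suprema range over label sets, label distributions, losses (3) and classes with $\log|\mathcal F|\le d$. As usual, $\mathsf R_n(d)\le\mathsf G_n(d)$. All bounds below hold for every rule for breaking ties.

**Least Squares with Decoding.** When the parts of the output must fit together in a set $Z$, one can follow the surrogate approach of [1, 2]. Given a class $\mathcal G$ of maps from $U$ to the unit ball of $\mathcal H$, set
$$\widehat g\in\operatorname*{argmin}_{g\in\mathcal G}\sum_{i,p}\pi(p|x_i)\|g(x_{i,p})-\varphi(y_{i,p})\|^2,\qquad\widehat z(x)\in\operatorname*{argmin}_{z\in Z}\sum_p\pi(p|x)\langle\psi(z_p,x_p),\widehat g(x_p)\rangle.\tag{4}$$
Neither estimator uses any knowledge of the dependence between parts.

## 5 Generalization Properties of Structured Prediction with Parts

**Theorem 2 (Generalization & Memorization).** *For every $\rho_X$, $n\ge1$ and $d>0$,*
$$\mathsf G_n(d)\le61\int_0^1\mathsf m\Big(\frac{d\log(2+nt^2)}{nt^2},\frac1{nt^2}\Big)\,dt.\tag{5}$$
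*If $d\ge12n$, then*
$$\mathsf R_n(d)\ge c\sup_{0<t\le1}\ t\;\mathsf m\Big(\frac dn,\frac1{nt^2}\Big)^{3/2}.\tag{6}$$
*The lower bound already holds for binary labels independent of $x$ and the Hamming loss.*

The proof is in Appendices A and B. To deduce (2), take $t=1$ in (6). For the other side, put $\bar m=\mathsf m(d\log(n+2)/n,1/n)$. By (1), the integrand in (5) is at most $\min\{1,\bar m/t^2\}$, whose integral is at most $2\sqrt{\bar m}$.

Inverting (2) identifies the value of one example.

**Corollary 3 (Effective Number of Parts).** *Let $\mathsf k_n(\varepsilon)=\inf\{k:\mathsf m(k,1/n)\ge\varepsilon\}\in[0,\infty]$.*

- *If $d<n\,\mathsf k_n(\varepsilon)/\log(n+2)$, then $\mathsf G_n(d)\le122\sqrt\varepsilon$.*
- *If $d>n\max\{12,\mathsf k_n(\varepsilon)\}$, then $\mathsf R_n(d)\ge c\,\varepsilon^{3/2}$.*

**The Effect of Predictability.** The profile can be read from a masked prediction task. Given $x$, draw $u_0,\dots,u_\ell$ independently from $\nu_x$. Let $\mathsf p(\ell,\delta)$ be the largest value of $\mathbb P(u_0\in A)$, over sets $A$ computed from $u_1,\dots,u_\ell$ and independent randomness, subject to $\mathbb E\mu(A)\le\delta$. Let $H(\mu)$ be the entropy of one part.

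**Proposition 4.** *For all $k,\delta\ge0$ and $\ell\ge1$,*
$$\mathsf p(\ell,\delta)\le\mathsf m(\ell H(\mu),\delta),\qquad\mathsf m(k,\delta)\le2\,\mathsf p(\ell,\delta)+k/\ell.$$

Up to the factors $H(\mu)$ and $\log n$, and the dependence on accuracy, an example is therefore worth $\ell$ parts precisely when $\ell$ visible parts fail to locate a hidden one within a set of mass $1/n$.

**Learning Rates.** Choosing the order in which parts are revealed leads to sharp rates.

**Definition 2 (Scan).** A *scan* of length $\ell$ consists of a filtration $(\mathcal B_j)_{j=0}^\ell$ and adapted variables $u_1,\dots,u_\ell\in U$, on a finite probability space carrying $x$, such that $\mathbb E[\frac1\ell\sum_j\delta_{u_j}\,|\,x]=\nu_x$. Put
$$q_j=\operatorname{Law}(u_j|\mathcal B_{j-1}),\qquad q=\frac1\ell\sum_{j=1}^\ell q_j,\qquad\mathsf b=\mathbb E\sum_{u\in U}\frac{q(u)^2}{\mu(u)}.$$

Every input distribution has scans of every length. Since $\mathbb Eq=\mu$, we have $1\le\mathsf b\le|U|$. The filtration may reveal latent variables.

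**Theorem 5 (Learning Rates).** *For every $\rho_X$ and every scan,*
$$\mathsf G_n(d)\le114\sqrt{\frac d{n\ell}}+13\sqrt{\frac{\mathsf b}n}.\tag{7}$$
*For binary classes of VC dimension $V\ge1$ and the Hamming loss, the same bound holds with $d=CV\log(en\ell)$.*

*Conversely, let $n,\ell,d,b$ be positive integers, and let $\mathcal F$ contain all binary functions on $d$ points. For every learning algorithm, some distribution admitting a scan of length $\ell$ with $\mathsf b\le b$ gives expected excess risk at least*
$$c\min\Big\{1,\ \sqrt{\frac d{n\ell}}+\sqrt{\frac{\min\{b,d\}}n}\Big\}.\tag{8}$$

Together with Hoeffding's bound $\mathsf G_n(d)\le\sqrt{2d/n}$, (7) matches (8) for all values of the parameters. The first term of (7) is the rate for $n\ell$ independent observations. All dependence among the scanned parts and among the labels is paid for by the second term, which does not involve the class.

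**Example 2 (Hidden Markov Inputs).** In Example 1, take uniform weights and $|P|=w\ell$. Choose an offset uniformly in $\{1,\dots,w\}$ and scan the disjoint windows that start there. Before each window, reveal the past and the hidden state at its first position.

Then $q=\sum_s\widehat\omega_s\mu_s$, where $\mu_s$ is the law of a window started in state $s$, and $\widehat\omega_s$ is the fraction of scanned windows starting in $s$. With $\omega_s=\mathbb E\widehat\omega_s$, we have $\omega_s\mu_s\le\mu$. Convexity gives
$$\mathsf b\le\sum_{s,u}\omega_s\mu_s(u)^2/\mu(u)\le J.$$

**Example 3 (Gibbs Fields).** Consider a translation-invariant nearest-neighbor Gibbs field on a square torus. Allow any alphabet, any single-site potential, and pair potentials with values in $[0,\beta]$. The parts are all $w\times w$ patches, uniformly weighted, where $w$ is a proper divisor of the side length. Scan a randomly shifted tiling, so that $\ell=|P|/w^2$.

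A patch has $4w$ boundary edges. Under any boundary condition, its law is within a factor $e^{4\beta w}$ of its law with free boundary. Both $q_j$ and $\mu$ are mixtures of such laws, so $\mathsf b\le e^{8\beta w}$. This is independent of the alphabet and of the image size, and it holds on both sides of any phase transition.

**Example 4 (Within-locality Is Not Sufficient).** Let $P$ be a finite field with uniform weights, and let $x_p=a+pa'$ with $a,a'$ independent and uniform in $P^2$. The parts are pairwise independent. The set $A=\{x_p:p\in P\}$ nevertheless shows that $\mathsf m(4\log|P|,1/n)=1$ whenever $n\le|P|$. Hence $\mathsf R_n(48n\log|P|)\ge c$. For general classes, pairwise decorrelation may gain only a logarithm of $|P|$.

The same rates hold, up to a logarithm, with global decoding. Let $g^*(x,p)=\mathbb E[\varphi(y_p)|x]$, and write $\|g-g^*\|^2=\mathbb E\sum_p\pi(p|x)\|g(x_p)-g^*(x,p)\|^2$. Let $\mathcal E^*$ be the minimal risk over all maps $X\to Z$.

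**Theorem 6 (Least Squares).** *Let $\log|\mathcal G|\le d$ with $d\ge1$. For every data distribution and every scan, the estimator (4) satisfies*
$$\mathbb E\,\mathcal E(\widehat z)-\mathcal E^*\le C\Big(\min_{g\in\mathcal G}\|g-g^*\|+\log(en\ell)\sqrt{\frac d{n\ell}}+\sqrt{\frac{\mathsf b}n}\Big).$$

If approximation error $\alpha$ is attainable with $d=O(\alpha^{-2})$, the first two terms give $(n\ell)^{-1/4}$ up to a logarithm. This is the exponent of [1].

**Remark 1 (Sharpness of the upper bound).** Take $\ell$ independent uniform parts. Lemma 9 gives $\mathsf m(k,\delta)\le2\delta+k/\ell$. The first construction for (8) then shows that the exponent $1/2$ in (2) cannot be improved.

The logarithm is also necessary. For a fixed set $a$, we have $\mathbb E\,n^{\ell\nu_x(a)}\le e^{\ell n\mu(a)}$. Inequality (13) below yields $\mathsf m(k,1/n)\le(1+k/\ell)/\log n$. This vanishes for $k=o(\ell\log n)$, although no learner is consistent when $d=|U|=n\ell$.

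**Remark 2 (Labels and losses).** If all label parts equal one coin of unknown bias, every learner has worst-case excess risk at least $c/\sqrt n$, whatever $|P|$ is. Such labels satisfy between-locality read one part at a time. The rate of [1] thus also relies on the label parts being conditionally uncorrelated given $x$, as in the graphical model described there.

The normalization (3) cannot be replaced by boundedness. With a constant input, one uniform label $\eta\in\{0,1\}^M$ per example and $L(\zeta,\eta)=\eta_\zeta$, the generalization gap is of order $\min\{1,\sqrt{\log M/n}\}$.

## 6 Conclusion

The statistical value of a structured example is governed by the information needed to tell its parts from those of $n$ other examples. This criterion applies to every input distribution and requires nothing of the labels. Decay of correlations is neither necessary nor sufficient for it.

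The characterization has a gap of $\log n$ in the class complexity and a polynomial gap in the accuracy. For a fixed input distribution, its lower bound concerns ERM and uniform convergence. The lower bound (8), which covers all algorithms, is a minimax statement. Two questions remain: 1) whether a refined profile determines the exact rate for each distribution, and 2) how much a learner tailored to a known input distribution can gain over ERM.

# Appendix

- Appendix A reduces the problem to one example and proves (5).
- Appendix B proves (6).
- Appendix C proves Prop. 4 and Thm. 5.
- Appendix D proves Thm. 6.

**An overview of the main result.** Reveal the examples one at a time, and follow the conditional law of the selected predictor. The upper bound has three components.

1. A typical example supplies at most $d/n$ nats about the predictor. This accounting is familiar from [13, 14, 15].
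2. The conditional mean of the predictor is a martingale in $L^2(\mu)$. A typical example therefore moves it by at most $1/n$ in squared norm, however large the class is.
3. To cause overfitting, this movement must be large on the example's own parts. Its level sets then have small mass and contain those parts. Maurey's sampling method [16] approximates them using little information.

We write $\nu(F)$ or $\nu F$ for the integral of a function $F$ against $\nu$, and put $\widehat\nu=\frac1n\sum_i\nu_{x_i}$.

## A Reduction to a Single Example

Let $\widehat f$ be a function of the sample taking at most $e^d$ values, each a map from $U$ to the unit ball of $\mathcal H$. Let $\xi_p(x,y)$ be vectors in that ball. Define the linear functionals
$$v_{x,y}(f)=\sum_p\pi(p|x)\langle f(x_p),\xi_p(x,y)\rangle,\qquad v=\mathbb E\,v_{x,y},\qquad\widehat v=\frac1n\sum_iv_{x_i,y_i},$$
and set
$$\Gamma=\big|\mathbb E(\widehat v-v)(\widehat f)\big|,\qquad\sigma^2=\mathbb E\,\mu\|\widehat f\|^2\le1.$$
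To bound $\mathsf G_n(d)$, it suffices to bound $\Gamma$. Indeed, take $\xi_p=\varphi(y_p)$ and $\widehat f(u)=\psi(h(u),u)$, where $h$ maximizes $\mathcal E-\widehat{\mathcal E}$.

Draw $\iota$ uniformly from $\{1,\dots,n\}$, independently of the sample. Put
$$(x,y)=(x_\iota,y_\iota),\qquad T=\big(\iota,(x_i,y_i)_{i<\iota}\big),\qquad D=\mathbb E[\widehat f\,|\,T,x,y]-\mathbb E[\widehat f\,|\,T].$$
The pair $(x,y)$ has the data distribution and is independent of $T$.

**Lemma 7.** *We have*
$$I(\widehat f;x,y\,|\,T)\le\frac dn,\qquad\mathbb E\,\mu\|D\|^2\le\frac{\sigma^2}n,$$
*and*
$$\Gamma\le\frac\sigma{\sqrt n}+3\int_0^1\mathbb E\,\nu_x\{\|D\|>3t\}\,dt.\tag{9}$$

*Proof.* By the chain rule, $nI(\widehat f;x,y|T)$ is the mutual information between $\widehat f$ and the sample, which is at most $d$.

On $\{\iota=i\}$, $D$ is the $i$-th increment of the Doob martingale of $\widehat f$ in $L^2(\mu;\mathcal H)$. The increments are orthogonal, so their expected squared norms sum to at most $\sigma^2$.

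By linearity and conditioning,
$$\mathbb E(\widehat v-v)(\widehat f)=\mathbb E(v_{x,y}-v)\big(\mathbb E[\widehat f|T,x,y]\big)=\mathbb E(v_{x,y}-v)(D).$$
The last step holds because $v_{x,y}-v$ is centered and independent of $T$. Now $|v_{x,y}(D)|\le\nu_x\|D\|$, and $\mathbb E|v(D)|\le\mathbb E\mu\|D\|\le\sigma/\sqrt n$. Since $\|D\|\le2$ pointwise, integrating over level sets gives (9). ∎

Fix $t\in(0,1]$ and an integer $N\ge1$. Given $(T,x,y)$, draw $f_1,\dots,f_N$ independently from the conditional law of $\widehat f$. Define
$$D_N=\frac1N\sum_{s=1}^Nf_s-\mathbb E[\widehat f|T],\qquad A=\{u:\|D_N(u)\|>2t\},$$
$$\epsilon_N(u)=\mathbb P\big(\|D_N(u)-D(u)\|>t\,\big|\,T,x,y\big),\qquad Q(u)=\mathbb E\big[\|\widehat f(u)\|^2\,\big|\,T,x,y\big].$$

**Lemma 8.** *We have $I(A;x)\le Nd/n$ and, for every $u$,*
$$(1-\epsilon_N(u))\,\mathbf 1\{\|D(u)\|>3t\}\le\mathbb P(u\in A|T,x,y)\le\mathbf 1\{\|D(u)\|>t\}+\epsilon_N(u).\tag{10}$$
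*Moreover, $\epsilon_N(u)\le Q(u)/(Nt^2)$. For each $\eta\in(0,1/2]$, some $N\le10\log(1/\eta)/t^2$ gives $\epsilon_N\le\eta$ everywhere.*

*Proof.* The set $A$ is a function of $(T,f_1,\dots,f_N)$, and $T$ is independent of $(x,y)$. Therefore
$$I(A;x)\le I(f_1,\dots,f_N;x,y\,|\,T)\le N\,I(\widehat f;x,y\,|\,T).$$
The second inequality uses subadditivity of entropy given $T$, and additivity given $(T,x,y)$.

The triangle inequality gives (10). Since $D_N(u)$ has conditional mean $D(u)$, Chebyshev's inequality gives the first bound on $\epsilon_N$.

For the second bound, take $N=\lceil8\log(1/\eta)/t^2\rceil\le10\log(1/\eta)/t^2$. The variable $\|D_N(u)-D(u)\|$ has conditional mean at most $N^{-1/2}\le t/2$. Changing one $f_s$ changes it by at most $2/N$. The bounded differences inequality gives $\epsilon_N(u)\le e^{-Nt^2/8}\le\eta$. ∎

**Proof of (5).** Use Lemma 8 with $\eta=1/(2+nt^2)$. By (10), Lemma 7 and Markov's inequality,
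$$\mathbb E\mu(A)\le\frac2{nt^2},\qquad I(A;x)\le\frac{10\,d\log(2+nt^2)}{nt^2}.$$
The left side of (10), Definition 1 and (1) then give
$$\mathbb E\,\nu_x\{\|D\|>3t\}\le2\,\mathbb E\nu_x(A)\le20\,\mathsf m\Big(\frac{d\log(2+nt^2)}{nt^2},\frac1{nt^2}\Big).$$
Insert this into (9). The integrand in (5) equals $1$ for $t\le n^{-1/2}$, so its integral also bounds $\sigma/\sqrt n$. The resulting constant is $61$. ∎

## B From Memorization to Overfitting

Fix $t\in(0,1]$, and put $k=d/(12n)\ge1$, $\delta=1/(nt^2)$ and $m=\mathsf m(k,\delta)$. By (1), it suffices to prove $\mathsf R_n(d)\ge c\,t\,m^{3/2}$. Taking the whole of $U$ with probability $1/n$, and the empty set otherwise, shows that $m\ge1/n$.

**Step 1: one set per example.** Let $(x_i,A_i)$ be independent copies of a pair attaining $m$. Write $\mathbf x$ and $\mathbf A$ for the two $n$-tuples. Define
$$N(u)=\#\{i:u\in A_i\},\qquad\Phi(\mathbf A,\mathbf x)=\frac1n\sum_i\nu_{x_i}\big(\mathbf 1_{A_i}N^{-1/2}\big),$$
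where the integrand is zero outside $A_i$.

Let $\lambda_i=\log\big(\mathbb P(A_i|x_i)/\mathbb P(A_i)\big)$. We have $\mathbb E\lambda_i\le k$ and $\mathbb E\lambda_i^-\le\mathbb Ee^{-\lambda_i}\le1$. Hence $\mathbb E\lambda_i^+\le2k$.

Let $\Omega=\{\sum_i\lambda_i^+\le8nk\}$. For each $i$, this event contains the intersection of $\{\lambda_i^+\le4nk\}$ and $\{\sum_{j\ne i}\lambda_j^+\le4nk\}$. The first fails with probability at most $1/(2n)\le m/2$. The second is independent of $(x_i,A_i)$ and has probability at least $1/2$. Thus
$$\mathbb E[\mathbf 1_\Omega\,\nu_{x_i}(A_i)]\ge m/4.$$
Independence also gives $\mathbb E\,\nu_{x_i}(\mathbf 1_{A_i}N)\le1+n\delta\le2/t^2$. By Hölder's inequality,
$$\frac m4\le\Big(\mathbb E\big[\mathbf 1_\Omega\,\nu_{x_i}(\mathbf 1_{A_i}N^{-1/2})\big]\Big)^{2/3}\Big(\frac2{t^2}\Big)^{1/3}.$$
Rearranging and averaging over $i$,
$$\mathbb E[\mathbf 1_\Omega\Phi]\ge\frac{t\,m^{3/2}}{8\sqrt2}.\tag{11}$$

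**Step 2: a fixed list.** We use rejection sampling, in the spirit of [17]. Draw $M=\lceil e^{8nk}\rceil$ independent tuples from the marginal law of $\mathbf A$, independently of $\mathbf x$. Given $\mathbf x$, accept each with probability $\mathbf 1_\Omega\exp(\sum_i\lambda_i)/M\le1$, evaluated at that tuple.

Each draw is accepted with overall probability at most $1/M$. So the probability that the $s$-th draw is the first accepted one and equals $\mathbf a$ is at least
$$(1-1/M)^{s-1}\,\mathbf 1_\Omega(\mathbf a,\mathbf x)\,\mathbb P(\mathbf a|\mathbf x)/M.$$
Sum over $s\le M$ and use $\Phi\ge0$. It follows that some deterministic list $\mathcal L$ of $M$ tuples satisfies
$$\mathbb E\max_{\mathbf a\in\mathcal L}\Phi(\mathbf a,\mathbf x)\ge(1-e^{-1})\,\mathbb E[\mathbf 1_\Omega\Phi].\tag{12}$$

**Step 3: the class.** Let $\mathcal F_0$ consist of the functions
$$h_{\mathbf a,s}(u)=\operatorname{sign}\Big(\frac{s_0}2+\sum_{i=1}^ns_i\mathbf 1_{a_i}(u)\Big),\qquad\mathbf a\in\mathcal L,\quad s\in\{\pm1\}^{n+1}.$$
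This class is closed under negation. Let the signs be independent and fair. If $u\notin a_i$, then $\mathbb E_s[s_ih_{\mathbf a,s}(u)]=0$. If $u\in a_i$, symmetry and Khintchine's inequality give
$$\mathbb E_s[s_ih_{\mathbf a,s}(u)]=\frac1{N(u)}\,\mathbb E\Big|\sum_{j:u\in a_j}s_j\Big|\ge\frac1{\sqrt{2N(u)}}.$$
Choose $\mathbf a$ to maximize $\Phi(\cdot,\mathbf x)$. Then (11) and (12) yield
$$\gamma:=\mathbb E\max_{h\in\mathcal F_0}\frac1n\sum_is_i\nu_{x_i}(h)\ge\frac{t\,m^{3/2}}{26}.$$

**Step 4: failure of ERM.** Add the two constant predictors by setting
$$\mathcal F^-=\{h\in\mathcal F_0:\mu(h)\le0\}\cup\{-1\},\qquad\mathcal F=\mathcal F^-\cup\{+1\}.$$
Then $|\mathcal F|\le2^{n+1}M+2\le2^{n+3}e^{8nk}\le e^d$.

Give all parts of example $i$ the same label $s_i$, independent of the inputs and with mean $\beta\ge0$. Under the Hamming loss, $\mathcal E(h)=(1-\beta\mu(h))/2$. Put
$$\bar s=\frac1n\sum_{i=1}^ns_i,\qquad S(s)=\max_{h\in\mathcal F^-}\frac1n\sum_is_i\nu_{x_i}(h),\qquad W=S(s)-\bar s.$$
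When $W>0$, every empirical minimizer lies in $\mathcal F^-$ and has excess risk at least $\beta/2$.

First let $\beta=0$. Each $h\in\mathcal F_0$ has $h\in\mathcal F^-$ or $-h\in\mathcal F^-$. The maximum defining $\gamma$ is thus at most $S(s)^++S(-s)^+$, so $\mathbb ES^+\ge\gamma/2$. Also $S\ge-\bar s$, so $\mathbb ES^-\le n^{-1/2}$. Hence $\mathbb EW\ge\gamma/2-n^{-1/2}$.

Changing one example changes $W$ by at most $4/n$. Therefore $\operatorname{Var}W\le4/n$ for every $\beta$. A sign of mean $\beta$ can be coupled to a fair sign with disagreement probability $\beta/2$. For general $\beta$, it follows that
$$\mathbb EW\ge\gamma/2-n^{-1/2}-2\beta.$$

If $\gamma\ge20/\sqrt n$, take $\beta=\gamma/8$. Then $\mathbb EW\ge4/\sqrt n$, and Chebyshev's inequality gives $\mathbb P(W>0)\ge3/4$. The expected excess risk is at least $3\gamma/64$.

If $\gamma<20/\sqrt n$, use the class $\{-1,+1\}$ and $\beta=1/(8\sqrt n)$. For fair signs, $\mathbb P(\bar s<0)\ge1/4$. By Pinsker's inequality, the bias changes this probability by at most $\sqrt{n\beta^2/2}\le1/8$. The expected excess risk is then at least $\beta/8\ge\gamma/1280$. This proves (6). ∎

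## C Learning Rates

We use the Donsker–Varadhan inequality in the following form. For jointly distributed random variables $A$ and $B$,
$$\mathbb E\,e^{F(a,B)}\le1\ \text{ for every fixed }a\quad\Longrightarrow\quad\mathbb E\,F(A,B)\le I(A;B).\tag{13}$$
A scan of $x$ is always drawn conditionally independently of all other variables, given $x$.

**Lemma 9.** *For every random set $A$ and every scan,*
$$\mathbb E\,\nu_x(A)\le2\,\mathbb E\,q(A)+I(A;x)/\ell.$$

*Proof.* For a fixed set $a$,
$$\mathbb E[e^{\mathbf 1_a(u_j)}|\mathcal B_{j-1}]=1+(e-1)q_j(a)\le e^{2q_j(a)}.$$
Hence $F=\sum_j(\mathbf 1_a(u_j)-2q_j(a))$ satisfies the hypothesis of (13), with $B=(u_j,q_j)_{j\le\ell}$. Conditional independence gives $I(A;B)\le I(A;x)$ and $\mathbb E\sum_j\mathbf 1_A(u_j)=\ell\,\mathbb E\nu_x(A)$. ∎

**Proof of Prop. 4.** A set computed from $u_1,\dots,u_\ell$ has $I(A;x)\le\ell H(\mu)$ and $\mathbb P(u_0\in A)=\mathbb E\nu_x(A)$. This gives the first inequality.

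For the second, let $A$ attain $\mathsf m(k,\delta)$. Use $u_1,\dots,u_\ell$ with their natural filtration as a scan. Draw $A'$ from the conditional law of $A$ given $u_1,\dots,u_{j-1}$, using fresh randomness. Then $\mathbb E\mu(A')\le\delta$. Since $q_j$ is also the law of $u_0$ given these variables,
$$\mathbb Eq_j(A)=\mathbb Eq_j(A')=\mathbb P(u_0\in A')\le\mathsf p(\ell,\delta).$$
Average over $j$ and apply Lemma 9. ∎

**Proof of (7).** Put $r^2=d/(n\ell)$. For $2r\le t\le1$, use Lemma 8 with $\eta=r^2/t^2$. By (10) and Lemma 9,
$$\mathbb E\,\nu_x\{\|D\|>3t\}\le4\,\mathbb Eq(A)+2Nr^2\le4\,\mathbb E\,q\{\|D\|>t\}+\frac{r^2}{t^2}\Big(4+40\log\frac tr\Big).$$
The last term integrates over $[2r,\infty)$ to $(22+20\log2)\,r\le36r$. For $t<2r$, bound the left side by $1$. Then (9) gives
$$\Gamma\le n^{-1/2}+114\,r+12\,\mathbb E\,q\|D\|.$$
Finally, Cauchy–Schwarz and Lemma 7 give
$$\mathbb E\,q\|D\|\le\sqrt{\mathsf b\;\mathbb E\mu\|D\|^2}\le\sigma\sqrt{\mathsf b/n}.\tag{14}$$
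Since $\sigma\le1\le\mathsf b$, (7) follows. ∎

**VC classes.** Let $M=n\ell$. We may assume $M\ge2$, $\mathsf b\le n$ and $V\log M\le M$, since the claim is otherwise trivial. By [19], $\mathcal F$ has an $M^{-4}$-net for the distance $\mu\{h\ne h'\}$ of log-cardinality at most $CV\log M$. Apply (7) to this net.

Let $\mathcal A$ be the family of sets $\{h\ne h'\}$ of mass at most $M^{-4}$, with $h,h'\in\mathcal F$. It has VC dimension $O(V)$. Passing from the net to $\mathcal F$ costs at most $M^{-4}+\mathbb E\max_{a\in\mathcal A}\widehat\nu(a)$.

Concatenate independent scans of the $n$ inputs, obtaining $u_1,\dots,u_M$ with conditional laws $q_1,\dots,q_M$. By Jensen's inequality,
$$M\,\mathbb E\max_{a\in\mathcal A}\widehat\nu(a)\le\mathbb E\max_{a\in\mathcal A}\#\{j:u_j\in a\}.$$
Let $\widetilde q_j$ be the restriction of $q_j$ to $\{q_j\le M^2\mu\}$, and let $\theta_j$ be its mass. Within each scan, $\sum_jq_j^2\le\ell^2q^2$. Markov's inequality therefore gives
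$$\sum_{j=1}^M\mathbb E(1-\theta_j)\le n\ell^2\mathsf b/M^2\le1.$$

Following the coupling idea of [18], pair $u_j$ with a block of $M^3$ independent draws from $\mu$. Accept a draw $u$ with probability $\widetilde q_j(u)/(M^2\mu(u))$. With probability $\theta_j$, take $u_j$ to be the first accepted draw, or a fresh draw from $\widetilde q_j/\theta_j$ if none is accepted. Otherwise draw $u_j$ from the normalized remainder of $q_j$. Then $u_j$ has law $q_j$, and it lies outside its block with probability at most
$$1-\theta_j+\theta_je^{-M\theta_j}\le1-\theta_j+1/M.$$
Generate each block from its conditional law given $(q_j,u_j)$ in this coupling, using fresh randomness. Each block has law $\mu^{\otimes M^3}$ given the past and the earlier blocks. Together the blocks thus form $M^4$ independent draws. In expectation, at most two of the $u_j$ lie outside their own blocks.

The relative VC inequality [20, Sec. 5] says the following for $K\ge2$ independent draws. With probability at least $1-\tau$, every $a\in\mathcal A$ contains at most $2K\mu(a)+C(V\log K+\log(1/\tau))$ of them. Taking $K=M^4$ and integrating the tail gives $\mathbb E\max_a\widehat\nu(a)\le CV\log M/M$. This is absorbed in the first term of (7). ∎

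**Proof of (8).** We use the classical hypercube bound (see [21, Ch. 14]). Given $K$ independent labeled points whose inputs are uniform on $J$ values, every learner has expected excess risk at least $c\min\{1,\sqrt{J/K}\}$ for some binary label distribution.

First, let each example consist of $\ell$ independent labeled parts, with inputs uniform on $d$ values. Scanning them in order gives $\mathsf b=1$, and the bound applies with $(J,K)=(d,n\ell)$.

Second, let each example consist of $\ell$ copies of one labeled part, with input uniform on $\min\{b,d\}$ values. Then $\mathsf b\le b$, and the bound applies with $(J,K)=(\min\{b,d\},n)$. The larger of the two bounds gives (8). ∎

## D Least Squares

Keep the notation of Appendix A, with $d\ge1$. Put
$$r^2=\frac d{n\ell},\qquad\widehat\sigma^2=\mathbb E\,\widehat\nu\|\widehat f\|^2,\qquad\varepsilon=r\log(en\ell)+\sqrt{\frac{\mathsf b}n}.$$

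**Lemma 10.** $\Gamma\le C\varepsilon(\sigma+\widehat\sigma+\varepsilon)$.

*Proof.* Scan the $n$ inputs independently, and let $\bar q$ be the average of the resulting measures $q$. Conditioning gives $\mathbb E\nu_xQ=\widehat\sigma^2$ and $\mathbb EqQ=\mathbb E\bar q\|\widehat f\|^2$.

The $n$ measures are independent with mean $\mu$, so $\mathbb E\sum_u(\bar q(u)-\mu(u))^2/\mu(u)\le\mathsf b/n$. Cauchy–Schwarz and $\|\widehat f\|\le1$ then give $\mathbb EqQ\le\sigma^2+\sigma\varepsilon$. With $S=\sigma+\widehat\sigma+\varepsilon$, it follows that $\mathbb E\nu_xQ+\mathbb EqQ\le S^2$.

Use Lemma 8 with $N=\lceil S/(rt)\rceil$ and the bound $\epsilon_N\le Q/(Nt^2)$. Together with Lemma 9, it gives
$$\begin{aligned}\mathbb E\,\nu_x\{\|D\|>3t\}&\le2\,\mathbb E\,q\{\|D\|>t\}+\frac{2S^2}{Nt^2}+Nr^2\\&\le2\,\mathbb E\,q\{\|D\|>t\}+\frac{3Sr}t+r^2.\end{aligned}$$
Integrate over $t\in[1/(n\ell),1]$. The remaining interval contributes at most $1/(n\ell)\le r^2$. By (9) and (14),
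$$\Gamma\le7\sigma\sqrt{\mathsf b/n}+9Sr\log(n\ell)+6r^2\le C\varepsilon S.\qquad\blacksquare$$

**Proof of Thm. 6.** Let $\bar g(u)=\mathbb E[\varphi(y_p)|x_p=u]$, where $p\sim\pi(\cdot|x)$. This is the orthogonal projection of $g^*$ onto functions of $x_p$. Fix $g\in\mathcal G$ attaining $\alpha=\min_{\mathcal G}\|g-g^*\|$. Then both $\|g-\bar g\|$ and $\|\bar g-g^*\|$ are at most $\alpha$.

Take
$$\widehat f=\frac{\widehat g-\bar g}2,\qquad f=\frac{g-\bar g}2,\qquad\xi_p=\frac{\varphi(y_p)-\bar g(x_p)}2.$$
All three take values in the unit ball, and $v=0$. Optimality of $\widehat g$ gives
$$\widehat\nu\|\widehat f\|^2-2\widehat v(\widehat f)\le\widehat\nu\|f\|^2-2\widehat v(f).$$
Taking expectations and applying Lemma 10,
$$\widehat\sigma^2\le\alpha^2/4+C\varepsilon(\sigma+\widehat\sigma+\varepsilon).$$
Apply Lemma 10 again, to the scalar function $\|\widehat f\|^2$ with $\xi_p=1$. Since $\|\widehat f\|^4\le\|\widehat f\|^2$, this yields
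$$|\sigma^2-\widehat\sigma^2|\le C\varepsilon(\sigma+\widehat\sigma+\varepsilon).$$
Hence $(\sigma+\widehat\sigma)^2\le\alpha^2+C\varepsilon(\sigma+\widehat\sigma+\varepsilon)$, so $\sigma\le C(\alpha+\varepsilon)$. It follows that
$$\mathbb E\|\widehat g-g^*\|\le2\sigma+\alpha\le C(\alpha+\varepsilon).$$

It remains to use the comparison inequality of [1], whose proof is short here. For every $z$, the decoding objective in (4) differs from the conditional risk of $z$ by at most $\sum_p\pi(p|x)\|\widehat g(x_p)-g^*(x,p)\|$. Therefore $\mathcal E(\widehat z)-\mathcal E^*\le2\|\widehat g-g^*\|$, which completes the proof. ∎
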